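# Complete Approximations under Finite Domain Constraints: One Boolean Attribute Makes Minimal Generalizations Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Table completeness statements describe which parts of a database are known to be complete. Without integrity constraints, a conjunctive query that has a complete generalization has a minimal one (MCG), which is found by deleting atoms. Corman, Nutt and Savković proposed extending this theory to finite domain constraints. We show that the best conjunctive generalization then becomes uncomputable. We fix a schema with a single Boolean attribute and an acyclic set of statements under which all tables but one are complete. In this setting, the existence of an MCG is $\Sigma^0_2$-complete, recognizing an MCG is $\Pi^0_1$-complete, and no algorithm finds an MCG even when one is promised to exist. The same holds without constraints if one statement may contain inequalities. For a fixed cyclic set of statements over a schema with a Boolean attribute, even the existence of a complete generalization is undecidable. Specialization behaves better. For acyclic statements and arbitrary finite domain constraints, a query has finitely many maximal complete specializations up to equivalence, and they can be computed. For cyclic statements, one Boolean attribute makes their existence undecidable too.

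## 1 Introduction

A database often holds only part of the facts it is meant to describe. A query is *complete* if what is known about the stored data guarantees that none of its answers is missing. When a query is incomplete, one would like to offer the user the closest complete query instead. This is either a *minimal complete generalization* (MCG), which approximates the query from above, or a *maximal complete specialization* (MCS), which approximates it from below.

Many attributes range over a fixed list of values. Such *finite domain constraints* allow reasoning by cases, and this changes which approximations are available.

As an example, consider a complete table $\mathit{pupil}(\mathit{name},\mathit{scheme})$, where the scheme is either half day or full day. A second table, $\mathit{tutors}$, is known to be complete only for pairs of pupils with the same scheme. Let $Q$ ask whether three pupils tutor one another in a cycle. Then $Q$ is incomplete, and so is every subquery that keeps a $\mathit{tutors}$ atom. However, two of the three pupils must have the same scheme. Hence

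$$Q^+()\leftarrow \mathit{tutors}(X,Y),\ \mathit{pupil}(X,S),\ \mathit{pupil}(Y,S)$$

is a complete generalization of $Q$, and it is more specific than every complete subquery. The best generalization must therefore be sought among all conjunctive queries (CQs). We ask whether it can still be found.

Query completeness goes back to Motro [6], and table completeness statements (TCSs) to Levy [5]. Razniewski and Nutt [8] related completeness checking to query containment. Nutt, Paramonov and Savković [7] showed how to check completeness in the presence of keys, foreign keys and finite domain constraints. Complete approximations were introduced with the MAGIK system [11] (see also [10]), whose description states that a query with a complete generalization has a most specific one.

The closest work to ours is that of Corman, Nutt and Savković [4], who developed the theory without constraints. They proved that the MCG is a subquery, reached by a linear number of fixed-point iterations. They also showed that MCSs need not exist, and bounded their size for acyclic TCSs. Finite domain constraints are among the extensions they name as future work. Best approximations from above can fail to exist for other classes of queries, such as those of bounded generalized hypertree width [1], but we know of no earlier undecidability result for complete approximations of CQs.

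**Contributions.** We determine which of the basic approximation problems for CQs are decidable under finite domain constraints.

| Problem | Acyclic TCSs | Arbitrary TCSs |
|---|---|---|
| Is there a complete generalization? | decidable | $\Sigma^0_1$-complete |
| Is a given query an MCG? | $\Pi^0_1$-complete | $\Pi^0_1$-complete |
| Is there an MCG? | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |
| Is a given query an MCS? | decidable | $\Pi^0_1$-complete |
| Is there an MCS? | decidable | $\Pi^0_1$-hard |

- Our main result is that the lower bounds for MCGs hold for one fixed acyclic set of TCSs, relations of arity at most two, and one Boolean attribute. Thus the existence of an MCG is strictly harder than the halting problem, although completeness and containment are decidable. When an MCG exists, its size has no computable bound.
- The same results for MCGs hold without any constraint if TCSs may contain comparisons, as they may in [5, 8], while the queries remain free of them.
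- For acyclic TCSs, we show how to compute all MCSs. This reverses the situation in [4], where generalization is the easier problem.

The idea behind the main result is that substituting a value for a Boolean variable can make part of a query redundant. Two Boolean variables let us hide four parts of a query in rotation. A query that is complete in all four cases must then be closed under the steps of a transducer, although no TCS is recursive. The representation of computations by iterated length-preserving transducers is standard, for instance in regular model checking [2].

**Organization.** Section 2 gives the definitions. Sections 3 and 4 treat generalization and specialization, and Section 5 concludes.

## 2 Query Completeness under Finite Domain Constraints

**Preliminaries.** An *instance* is a finite set of ground atoms. A *query* is a CQ $Q(\bar u)\leftarrow B$ without comparisons. Queries are *safe*: every variable of $\bar u$ occurs in the body $B$. A query is *Boolean* if $\bar u$ is empty. We write $Q\sqsubseteq Q'$ if $Q(D)\subseteq Q'(D)$ for all instances $D$.

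We regard any finite set of atoms as an instance by freezing its variables. A *homomorphism* between sets of atoms maps terms to terms, fixes constants, and sends atoms to atoms. It need not fix frozen variables.

A *finite domain constraint* requires all values in one column of a relation to belong to a given finite set of constants. Given a finite set $\mathbf F$ of such constraints, an instance is *legal* if it satisfies them. Subsets of legal instances are legal. We write $\sqsubseteq_{\mathbf F}$ and $\equiv_{\mathbf F}$ for containment and equivalence over legal instances. We consider only queries that have an answer over some legal instance.

**Completeness Theory.** A TCS has the form $\mathit{Compl}(\alpha;G)$, where $\alpha$ is an atom and the *condition* $G$ is a set of atoms. A finite set $\mathbf C$ of TCSs defines the operator

$$T_{\mathbf C}(D)=\{\eta\alpha\in D \mid \mathit{Compl}(\alpha;G)\in\mathbf C,\ \eta \text{ an assignment with } \eta G\subseteq D\}.$$

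Every homomorphism from $D$ to $D'$ maps $T_{\mathbf C}(D)$ into $T_{\mathbf C}(D')$. The set $\mathbf C$ is *acyclic* if its relations can be given *levels* $1,\dots,s$ so that, in each statement, the atoms of $G$ have lower level than $\alpha$.

An ideal instance $D^i$ and an available instance $D^a$ satisfy $\mathbf C$ if $T_{\mathbf C}(D^i)\subseteq D^a\subseteq D^i$. A query $Q$ is *complete* wrt $(\mathbf C,\mathbf F)$ if $Q(D^i)=Q(D^a)$ for every such pair in which $D^i$ is legal. Since queries are monotonic, this means that $Q(D)=Q(T_{\mathbf C}(D))$ for all legal $D$.

**Reasoning by Cases.** A variable of $Q(\bar u)\leftarrow B$ is *constrained* if it occurs in a column restricted by $\mathbf F$. A *case* of $Q$ is a substitution $\gamma$ of constants for the constrained variables such that $\gamma B$ is legal. A query has finitely many cases. The following characterization is known [3, 7]; we include the short argument.

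**Proposition 1 (Characterization by Cases).** *Let $Q(\bar u)\leftarrow B$ and $Q'(\bar u')\leftarrow B'$ be queries.*

1. *$Q\sqsubseteq_{\mathbf F}Q'$ iff for every case $\gamma$ of $Q$, some homomorphism $B'\to\gamma B$ maps $\bar u'$ to $\gamma\bar u$.*
2. *$Q$ is complete iff for every case $\gamma$ of $Q$, some homomorphism $B\to T_{\mathbf C}(\gamma B)$ maps $\bar u$ to $\gamma\bar u$.*

*Proof.* The conditions are necessary because $\gamma B$ is legal and $\gamma\bar u\in Q(\gamma B)$. Conversely, every homomorphism from $B$ to a legal $D$ factors as $h\gamma$, where $\gamma$ is a case and $h\colon\gamma B\to D$. Composing the given homomorphism with $h$ yields the same answer for $Q'$ over $D$, or for $Q$ over $T_{\mathbf C}(D)$, respectively. ∎

**Definition 2 (Complete Approximations).** A *complete generalization* of $Q$ is a complete query $P$ with $Q\sqsubseteq_{\mathbf F}P$. It is an *MCG* if no complete generalization is strictly contained in it. A *complete specialization* (CS) of $Q$ is a complete query $P$ with $P\sqsubseteq_{\mathbf F}Q$. It is an *MCS* if it is not strictly contained in another CS. Strict containment refers to $\sqsubseteq_{\mathbf F}$.

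By Proposition 1, containment and completeness are decidable. Hence the existence of a complete generalization is in $\Sigma^0_1$, recognizing an MCG or MCS is in $\Pi^0_1$, and the existence of either is in $\Sigma^0_2$. For the completeness results below, it remains to prove hardness.

The conjunction of two complete generalizations of a Boolean query, with variables renamed apart, is again a complete generalization. Consequently, an MCG of a Boolean query is contained in *every* complete generalization.

## 3 Query Generalization

We first note that the method of [4] extends to finite domain constraints if unions of CQs are admitted as approximations. For a case $\gamma$ of $Q(\bar u)\leftarrow B$, let $B_\gamma$ be the set at which the decreasing sequence $T_{\mathbf C}^k(\gamma B)$ stabilizes. Let $Q_\gamma$ be the possibly unsafe query with head $\gamma\bar u$ and body $B_\gamma$.

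**Proposition 3 (Generalization by Unions).** *If all $Q_\gamma$ are safe, their union is the least complete generalization of $Q$ among unions of CQs. Otherwise no union of CQs is a complete generalization of $Q$.*

*Proof.* The union contains $Q$ over legal instances, and each $Q_\gamma$ is complete because $T_{\mathbf C}(B_\gamma)=B_\gamma$. If a union $P$ is a complete generalization, then $\gamma\bar u\in P(\gamma B)=P(B_\gamma)$. Hence $Q_\gamma$ is safe and contained in $P$. ∎

For CQs the situation is very different. Our schema has the unary relations $\mathit{Bool}$, $\mathit{Start}$ and $\mathit{End}$, and the binary relations $\mathit{Sw}$, $\mathit{Next}$ and $L_{j,a}$, for $j\in\mathbb Z_4$ and $a\in\{0,1\}$. The only constraint in $\mathbf F_0$ restricts the column of $\mathit{Bool}$ to $\{0,1\}$.

The set $\mathbf C_0$ declares every relation other than $\mathit{Next}$ unconditionally complete. In addition, for all $a_0,\dots,a_3\in\{0,1\}$, it contains

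$$\mathit{Compl}\big(\mathit{Next}(X,Y);\ \mathit{Sw}(U,V),\,L_{0,a_0}(X,U),\,L_{1,a_1}(X,V),\,L_{2,a_2}(X,U),\,L_{3,a_3}(X,V)\big).\tag{1}$$

This set is acyclic, with two levels.

**Theorem 4 (MCGs are Uncomputable).** *The following hold for Boolean queries wrt the fixed pair $(\mathbf C_0,\mathbf F_0)$.*

1. *Deciding whether a query has an MCG is $\Sigma^0_2$-complete.*
2. *Deciding whether $P$ is an MCG of $Q$ is $\Pi^0_1$-complete, even for one fixed $P$.*
3. *No algorithm returns an MCG for every query that has one.*
4. *For queries that have an MCG, no computable function of the query bounds the size of a smallest MCG.*

The proof takes the next three subsections. Throughout the rest of this section, $\mathbf F=\mathbf F_0$.

### 3.1 Layered Graphs

A *graph* is a finite directed graph with a set of *start* vertices and a set of *end* vertices. Paths may repeat vertices, and their length is the number of edges. A *run* is a path from a start vertex to an end vertex.

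In a *layered graph* $A$, each vertex $x$ has a set $\lambda_j(x)\subseteq\{0,1\}$ of *labels* in each *layer* $j\in\mathbb Z_4$. For $i\in\mathbb Z_4$ we use the following notions.

- An *$i$-homomorphism* $h\colon A\to_i A'$ preserves edges, start vertices and end vertices, and satisfies $\lambda_j(x)\subseteq\lambda_j(hx)$ for $j\in\{i,i+1\}$.
- A vertex is *$i$-labelled* if it has a label in layer $i$ and a label in layer $i+1$.
- The layered graph $\tau_iA$ results from $A$ by deleting the edges whose source is not $i$-labelled.

We write $A\preceq A'$ if $A\to_iA'$ for every $i$; the four maps may differ. We call $A$ *stable* if $A\to_i\tau_iA$ for every $i$.

To turn $A$ into a query, we assign to layer $j$ a *switch* $Z_j\in\{U,V\}$ and a constant $z_j$. We also number the four valuations $\gamma_j$ of the switches.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $Z_j$ | $U$ | $V$ | $U$ | $V$ |
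| $z_j$ | 0 | 0 | 1 | 1 |
| $(\gamma_jU,\gamma_jV)$ | $(1,1)$ | $(0,1)$ | $(0,0)$ | $(1,0)$ |

The variables of the Boolean query $Q_A$ are $U$, $V$ and the vertices of $A$. Its atoms are:

- $\mathit{Bool}(0)$, $\mathit{Bool}(1)$, $\mathit{Bool}(U)$, $\mathit{Bool}(V)$ and $\mathit{Sw}(U,V)$;
- the $\mathit{Next}$, $\mathit{Start}$ and $\mathit{End}$ atoms that describe the graph;
- $L_{j,a}(x,Z_j)$ whenever $a\in\lambda_j(x)$;
- $L_{j,a}(x,z_j)$ for *all* vertices $x$ and all $j,a$.

The cases of $Q_A$ are $\gamma_0,\dots,\gamma_3$. Let $D_i(A)$ be the body of $Q_A$ under $\gamma_i$.

We say that layer $j$ is *hidden in case $i$* if $\gamma_iZ_j=z_j$. Its atoms of the third kind then coincide with atoms of the fourth kind, so $D_i(A)$ carries no information about this layer. By the table, the layers that are *not* hidden in case $i$ are exactly $i$ and $i+1$.

**Lemma 5 (Encoding).** *$Q_A$ is true in $D_i(A')$ iff $A\to_iA'$. Moreover, $T_{\mathbf C_0}(D_i(A))=D_i(\tau_iA)$. Hence $Q_{A'}\sqsubseteq_{\mathbf F}Q_A$ iff $A\preceq A'$, and $Q_A$ is complete iff $A$ is stable.*

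*Proof.* The only $\mathit{Sw}$ fact of $D_i(A')$ is $\mathit{Sw}(\gamma_iU,\gamma_iV)$. Thus a match of $Q_A$, or of a condition in (1), agrees with $\gamma_i$ on the switches. For a hidden layer $j$, the fact $L_{j,a}(x,\gamma_iZ_j)$ is present for every vertex $x$. For $j\in\{i,i+1\}$, it is present iff $a\in\lambda_j(x)$. This gives the first two claims. The others follow from Proposition 1. ∎

A generalization of $Q_A$ can have many Boolean variables and share them in arbitrary ways. The next lemma shows that this freedom does not help.

**Lemma 6 (Normal Form).** *Suppose $Q_{A_0}\sqsubseteq_{\mathbf F}P$. There is a layered graph $A_P$, whose vertices are variables of $P$ and whose edges, start vertices and end vertices are given by the atoms of $P$, such that:*

1. *$Q_{A_P}\sqsubseteq P$;*
2. *for all $i$ and $A'$, every homomorphism from $P$ to $D_i(A')$ restricts to an $i$-homomorphism from $A_P$ to $A'$.*

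*In particular, $A_P\preceq A_0$. If $P$ is complete wrt $(\mathbf C_0,\mathbf F_0)$, then $A_P$ is stable.*

*Proof.* Call the columns of $\mathit{Bool}$ and $\mathit{Sw}$ and the second columns of the $L_{j,a}$ *value columns*, and all others *vertex columns*. The query $P$ maps to each $D_i(A_0)$. So no term occurs in columns of both kinds, the terms in vertex columns are variables, and the only possible constants are $0$ and $1$. We may assume that $U$ and $V$ do not occur in $P$.

An occurrence of a term in the first or second column of $\mathit{Sw}$ *belongs to* the switch $Z=U$ or $Z=V$, respectively. It *forces* the value $\gamma_iZ$ in every case $i$. An occurrence in the second column of $L_{j,a}$, which we call an occurrence in layer $j$, belongs to $Z_j$. It forces the value $\gamma_iZ_j=z_j$ in the two cases $i$ that hide layer $j$.

Every homomorphism from $P$ to any $D_i(A')$ gives a term the values forced on it in case $i$. Since $P$ maps to all $D_i(A_0)$, no term is forced to take two different values in the same case.

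Call a term *tied to* $Z$ if it occurs in the column of $\mathit{Sw}$ belonging to $Z$, or in both layers belonging to $Z$. Such a term is forced to $\gamma_iZ$ in every case $i$, so it is a variable. It has no occurrence belonging to the other switch $Z'$. Indeed, that occurrence would force some value $c$ in both cases with $\gamma_iZ'=c$, and in one of these cases $\gamma_iZ\neq c$.

A term $t$ that is not tied does not occur in $\mathit{Sw}$, and it occurs in at most one layer of each switch. If it occurs in two layers $j$ and $j'$, then some case hides both, so $z_j=z_{j'}$. If $t$ is a constant and occurs in layer $j$, then $t=z_j$.

We can therefore define a substitution $\nu$ on the variables in value columns. A tied variable is mapped to its switch. Any other is mapped to $z_j$ if it occurs in some layer $j$, and to $0$ if it occurs in no layer.

The vertices of $A_P$ are the variables in vertex columns. We put $a\in\lambda_j(x)$ iff $P$ has an atom $L_{j,a}(x,t)$ with $t$ tied. Then $\nu$ maps the body of $P$ into that of $Q_{A_P}$, which proves Claim 1.

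For Claim 2, let $h\colon P\to D_i(A')$, and let $L_{j,a}(x,t)$ be an atom of $P$ with $t$ tied and $j\in\{i,i+1\}$. Then $ht=\gamma_iZ_j\neq z_j$, so $a\in\lambda_j(hx)$.

Finally, $P$ is true in $D_i(A_P)$ by Claim 1. If $P$ is complete, it is also true in $D_i(\tau_iA_P)$. Claim 2 then gives $A_P\to_i\tau_iA_P$. ∎

### 3.2 Simulating Transducers

A *transducer* $M$ is a graph in which every vertex $x$ has two bits, $\mathit{in}(x)$ and $\mathit{out}(x)$. We require that end vertices are not start vertices and that both of their bits are $0$. A path $x_0\cdots x_n$ *reads* the word $\mathit{in}(x_0)\cdots\mathit{in}(x_{n-1})$ and *writes* the word $\mathit{out}(x_0)\cdots\mathit{out}(x_{n-1})$.

We associate two layered graphs with a transducer $M$.

- $M^\circ$ is the disjoint union of four copies $M_i$ of $M$, for $i\in\mathbb Z_4$. In $M_i$, a vertex $x$ has $\lambda_i(x)=\{\mathit{in}(x)\}$ and $\lambda_{i+1}(x)=\{\mathit{out}(x)\}$, and no other labels.
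- $M^+$ extends $M^\circ$ by two vertices $p$ and $q$ that carry both labels in all layers. There is an edge from $p$ to every vertex of $M^+$ and from every vertex of $M^+$ to $q$. The vertex $p$ is an end vertex only, and $q$ is a start vertex only.

No path from a start vertex reaches $p$, and no path from $q$ reaches an end vertex. Hence the runs of $M^+$ avoid $p$ and $q$, and they have positive length.

For the rest of this subsection, let $M$ be *unambiguous*, meaning that every word is read by at most one run. Then $M$ computes a length-preserving partial function $f$. A word $w$ is *periodic* if $f^k(w)=w$ for some $k\ge1$. Let $\Lambda(M)$ be the set of lengths of periodic words.

An *orbit* is a sequence $(\pi_t)_{t\in\mathbb Z}$ of runs of $M$ in which $\pi_{t+1}$ reads what $\pi_t$ writes. Its runs have a common length, the length of the orbit. Every word read in an orbit is periodic, because the infinitely many words before it contain a repetition. Moreover, $f$ permutes the periodic words. Thus there are finitely many orbits of each length $n$, and there is one iff $n\in\Lambda(M)$.

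For $0\le k\le n$, the $k$-th *column* of an orbit of length $n$ is the sequence $c=(c_t)_{t\in\mathbb Z}$, where $c_t$ is the $k$-th vertex of $\pi_t$. For a finite set $N\subseteq\Lambda(M)$, we define a transducer $K_N$ whose vertices are the columns of all orbits with length in $N$:

- there is an edge $c\to c'$ iff $c_t\to c'_t$ is an edge of $M$ for all $t$;
- $c$ is a start vertex, or an end vertex, iff all its entries are;
- $\mathit{in}(c)=\mathit{in}(c_0)$ and $\mathit{out}(c)=\mathit{out}(c_0)$.

The columns of one orbit form a run of $K_N$. So every vertex of $K_N$ lies on a run, and $K_N$ has a run of each length in $N$.

**Lemma 7 (Orbits Yield Generalizations).** *$K_N^+$ is stable and $Q_{M^+}\sqsubseteq Q_{K_N^+}$. Also $Q_{M^\circ}\sqsubseteq Q_{K_N^\circ}$, and for each $i$ there is an $i$-homomorphism from $K_N^\circ$ into its $i$-th copy.*

*Proof.* Applying $c\mapsto c_0$ in each copy, and fixing $p$ and $q$, preserves the graph structure and all four layers. This gives both containments.

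The shift $(\sigma c)_t=c_{t+1}$ is an automorphism of the graph of $K_N$, and $\mathit{in}(\sigma c)=\mathit{out}(c)$. For the last column of an orbit, this equation holds because both sides are $0$. For the other columns, it holds by the definition of an orbit.

Fix $i$. We map all four copies into copy $i$ as follows.

- On copy $i$, use the identity.
- On copy $i-1$, use $\sigma$. The only label to be preserved is $\mathit{out}(c)$ in layer $i$, and $\mathit{out}(c)=\mathit{in}(\sigma c)$.
- On copy $i+1$, use $\sigma^{-1}$. The only label to be preserved is $\mathit{in}(c)$ in layer $i+1$, and $\mathit{in}(c)=\mathit{out}(\sigma^{-1}c)$.
- On copy $i+2$, use $c\mapsto c$. This copy has no labels in layers $i$ and $i+1$.

Extend the map by fixing $p$ and $q$. All vertices in its image are $i$-labelled, so it is an $i$-homomorphism from $K_N^+$ to $\tau_iK_N^+$. ∎

For the converse, let $A$ be stable with $A\preceq M^+$. For $t\in\mathbb Z$, choose maps

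$$r_t\colon A\to_t\tau_tA\qquad\text{and}\qquad h_t\colon A\to_tM^+$$

that depend only on $t\bmod 4$. Given $i\in\{0,1,2,3\}$, define

$$\rho_i=r_i,\qquad \rho_t=r_t\rho_{t-1}\ \ (t>i),\qquad \rho_t=r_t\rho_{t+1}\ \ (t<i),\qquad g_t=h_t\rho_t.\tag{2}$$

All these maps preserve edges, start vertices and end vertices. Below we identify each copy $M_t$ with $M$.

**Lemma 8 (Simulation).** *Let $\pi$ be a path of positive length in $A$ such that no $g_t\pi$ meets $p$ or $q$. Then, for every $t$, the path $g_t\pi$ lies in $M_t$, and $g_{t+1}\pi$ reads what $g_t\pi$ writes.*

*Proof.* The path $\rho_t\pi$ lies in $\tau_tA$, so the source of each of its edges is $t$-labelled. Its image $g_t\pi$ stays in one copy of $M$. This copy is $M_t$, since no other copy has $t$-labelled vertices.

It follows that the source of each edge of $\rho_t\pi$ has exactly one label in layer $t$ and exactly one in layer $t+1$. These labels spell the words that $g_t\pi$ reads and writes, respectively.

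By (2), either $\rho_{t+1}\pi=r_{t+1}\rho_t\pi$ or $\rho_t\pi=r_t\rho_{t+1}\pi$. Both $r_{t+1}$ and $r_t$ preserve layer $t+1$. So $\rho_t\pi$ and $\rho_{t+1}\pi$ spell the same word in that layer. ∎

**Lemma 9 (Generalizations Yield Orbits).** *Let $A$ be stable with $A\preceq M^+$. Then the length of every run of $A$ is in $\Lambda(M)$. If $\Lambda=\Lambda(M)$ is finite, then $A\preceq K_\Lambda^+$.*

*Proof.* Fix $i$ and the maps (2). If $\pi$ is a run of $A$, then each $g_t\pi$ is a run of $M^+$. By Lemma 8, $(g_{i+t}\pi)_{t\in\mathbb Z}$ is an orbit. This proves the first claim.

For the second claim, define $\varphi_i(x)$ to be

- $p$, if $x$ is not reachable from a start vertex;
- $q$, if $x$ is reachable from a start vertex but lies on no run;
- the column $(g_{i+t}x)_{t\in\mathbb Z}$ in copy $i$ of $K_\Lambda$, if $x$ lies on a run.

Consider an edge $x\to y$. It is preserved if $\varphi_i(x)=p$ or $\varphi_i(y)=q$. Otherwise $x$ is reachable from a start vertex and $y$ lies on a run. Then the edge lies on a run, and its endpoints are mapped to consecutive columns of an orbit.

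A start vertex is mapped to $q$ or to a column of start vertices. An end vertex is mapped to $p$ or to a column of end vertices.

The vertices $p$ and $q$ have all labels. A column $\varphi_i(x)$ has the same labels as $g_ix$, and $g_i=h_ir_i$ preserves layers $i$ and $i+1$. Thus $\varphi_i$ is an $i$-homomorphism. ∎

**Proposition 10 (MCGs and Periodic Words).** *Let $M$ be an unambiguous transducer and $\Lambda=\Lambda(M)$.*

1. *If $\Lambda$ is finite, then $Q_{K_\Lambda^+}$ is an MCG of $Q_{M^+}$.*
2. *If $P$ is an MCG of $Q_{M^+}$, then $\Lambda$ is exactly the set of lengths of runs of $A_P$.*

*Proof.* Claim 1. By Lemmas 5 and 7, $Q_{K_\Lambda^+}$ is a complete generalization. Let $P$ be any complete generalization. Lemmas 6 and 9 give $A_P\preceq K_\Lambda^+$. Hence $Q_{K_\Lambda^+}\sqsubseteq_{\mathbf F}Q_{A_P}\sqsubseteq P$.

Claim 2. By Lemmas 6 and 9, all lengths of runs of $A_P$ are in $\Lambda$. Conversely, let $n\in\Lambda$. Since $P$ is contained in every complete generalization, $Q_{A_P}\sqsubseteq P\sqsubseteq_{\mathbf F}Q_{K_{\{n\}}^+}$. Thus $K_{\{n\}}^+\preceq A_P$, and $A_P$ has a run of length $n$. ∎

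### 3.3 Undecidability

Consider a deterministic Turing machine with a distinguished state, started on a blank tape. We say that it *signals at time $k$* if it is in that state after $k$ steps.

Whether a machine signals only finitely often is $\Sigma^0_2$-complete. This is the finiteness problem for recursively enumerable sets [12], applied to an enumerator that signals for each new element. Whether a machine never signals is $\Pi^0_1$-complete, even for machines built to signal at most once, namely when a simulated computation halts.

**Lemma 11 (From Machines to Transducers).** *From a Turing machine one can compute a number $\ell\ge1$ and an unambiguous transducer $M$ with the following properties.*

1. *$\Lambda(M)=\{\ell\,2^k\mid\text{the machine signals at time }k\}$.*
2. *For no $d\ge1$ does $M$ have paths $\pi_0,\dots,\pi_{d-1}$ of length $\ell d$, each beginning in a start vertex, such that $\pi_{(t+1)\bmod d}$ reads what $\pi_t$ writes for all $t$.*

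*Proof.* Construct a deterministic linear bounded automaton that, on a blank tape of $n$ cells, checks that $n=2^k$ for some $k$, simulates $k$ steps of the machine, and accepts iff the machine then signals.

Write its configurations as words in $\Omega^n$, with the state and the end markers included in the letters, and let $b=|\Omega|\ge2$. Let $\mathit{init}_n$ be the initial configuration. Let $\mathit{succ}$ be the partial successor function, with accepting configurations as fixed points.

Add a second track that holds a counter $e<b^n$, written in base $b$ with the least significant digit first. Define

$$f(u,e)=\begin{cases}(\mathit{succ}(u),\,e+1)&\text{if }e<b^n-1\text{ and }\mathit{succ}(u)\text{ is defined},\\ (\mathit{init}_n,\,0)&\text{if }e=b^n-1\text{ and }u\text{ is accepting},\end{cases}$$

and leave $f$ undefined otherwise.

Every cycle of $f$ passes through $(\mathit{init}_n,0)$. So $f$ has a periodic word of length $n$ iff $\mathit{succ}^{b^n-1}(\mathit{init}_n)$ is defined and accepting. This holds iff the automaton accepts on $n$ cells, since it has at most $b^n$ configurations.

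Encode the two-track letters by binary blocks of a fixed length $\ell$. The graph of $f$ is then recognized by a deterministic finite automaton that reads argument and value in parallel.

The vertices of $M$ are one end vertex and the triples $(s,a,a')$, where $s$ is a state of this finite automaton, $a$ is the input bit and $a'$ is the output bit. A triple is a start vertex if $s$ is initial. If reading $(a,a')$ leads from $s$ to $s'$, then $(s,a,a')$ has an edge to all triples with state $s'$, and also to the end vertex if $s'$ is accepting. Finally, delete the vertices that lie on no run. Then $M$ is unambiguous and computes the encoding of $f$, which proves Claim 1.

For Claim 2, note that each $\pi_t$ extends to a run. Hence it increments, modulo $b^d$, the number formed by the first $d$ counter digits. Returning to the same word after $d$ steps would require $b^d$ to divide $d$, which is impossible. ∎

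*Proof of Theorem 4.* Given a machine, construct $M$ by Lemma 11 and let $Q=Q_{M^+}$.

Claim 1. If the machine signals finitely often, $Q$ has an MCG by Proposition 10(1). Suppose it signals infinitely often and $P$ is an MCG. By Proposition 10(2), the finite graph $A_P$ has arbitrarily long runs, so some run repeats a vertex. Repeating the enclosed cycle shows that $\Lambda(M)$ contains an infinite arithmetic progression. But $\{\ell2^k\mid k\ge0\}$ contains none.

Claim 2. Let $P_0=Q_{K_\emptyset^+}$. The graph $K_\emptyset^+$ consists of $p$ and $q$ only, does not depend on $M$, and has no runs. By Proposition 10, $P_0$ is an MCG of $Q$ iff the machine never signals.

Claim 3. For machines that signal at most once, $Q$ always has an MCG. If we could compute it, we could test it for equivalence with $P_0$ and so decide whether the machine signals.

Claim 4. Suppose the machine signals only at time $k$, and let $P$ be an MCG. Then $A_P$ has a run of length $\ell2^k$ and no run of any other length. This run cannot repeat a vertex, so $P$ has more than $2^k$ variables. A computable size bound would bound $k$, and we could again decide whether the machine signals. ∎

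The theorem does not depend on comparing queries over legal instances only. This also lets us replace the constraint by comparisons in a statement.

**Corollary 12 (Plain Containment and Comparisons).** *Theorem 4 remains true if MCGs are defined with $\sqsubseteq$ in place of $\sqsubseteq_{\mathbf F}$. It also holds without any constraint, for comparison-free queries and generalizations, wrt the acyclic set*

$$\mathbf C_0\cup\{\mathit{Compl}(\mathit{Next}(X,Y);\ \mathit{Bool}(W),\,W\ne0,\,W\neq1)\}.$$

*Proof.* The containments in Lemmas 6 and 7 are plain ones. For the first claim, it thus remains to strengthen Proposition 10(1): if $\Lambda$ is finite, $P$ is complete and $Q_{M^+}\sqsubseteq P$, then $Q_{K_\Lambda^+}\sqsubseteq P$.

Take a homomorphism from $P$ to $Q_{M^+}$ and compose it with each $\gamma_i$. By Lemma 6(2), its restriction $h\colon A_P\to M^+$ preserves all four layers. If $x$ lies on a run of $A_P$, then $hx$ lies in some copy $M_i$, so $x$ has labels only in layers $i$ and $i+1$. Adjacent vertices on runs have the same $i$.

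Map each such $x$ to $\varphi_i(x)$, as defined in Lemma 9. On the remaining vertices all $\varphi_i$ agree, and we use their common value. The resulting map from $A_P$ to $K_\Lambda^+$ preserves the graph structure and all layers. Hence $Q_{K_\Lambda^+}\sqsubseteq Q_{A_P}\sqsubseteq P$.

For the second claim, the operator of the extended set equals $T_{\mathbf C_0}$ on instances that satisfy $\mathbf F_0$, and it is the identity on all other instances of the schema. So the complete queries are the same as for $(\mathbf C_0,\mathbf F_0)$, and the first claim applies. ∎

### 3.4 Cyclic Statements

Because of safety, a query with head variables may have no complete generalization at all. With cyclic statements, even this is undecidable.

**Theorem 13 (Existence of Complete Generalizations).** *There is a fixed set $\mathbf C_2$ of TCSs such that deciding whether a query with one head variable has a complete generalization wrt $(\mathbf C_2,\mathbf F_0)$ is $\Sigma^0_1$-complete.*

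Let $\mathbf C_1$ result from $\mathbf C_0$ by replacing each statement (1) with two statements. The first adds $\mathit{End}(Y)$ to the condition, and the second adds $\mathit{Next}(Y,Y')$. Define

$$Q_{\mathit{st}}()\leftarrow\mathit{Start}(X),\mathit{Next}(X,Y).$$

For a transducer $M$ from Lemma 11, a *witness* is a Boolean query $P$ that is complete wrt $(\mathbf C_1,\mathbf F_0)$ and satisfies $Q_{M^\circ}\sqsubseteq_{\mathbf F}P\sqsubseteq_{\mathbf F}Q_{\mathit{st}}$.

**Lemma 14 (Witnesses).** *A witness exists iff $\Lambda(M)\neq\emptyset$.*

*Proof.* As in Lemma 5, we have $T_{\mathbf C_1}(D_i(A))=D_i(\tau'_iA)$. Here $\tau_i'A$ keeps those edges of $\tau_iA$ whose target is an end vertex or has an outgoing edge in $A$.

(⇐) Let $n\in\Lambda(M)$ and $K=K_{\{n\}}$. Every vertex of $K$ lies on a run, so all edges of copy $i$ survive in $\tau_i'K^\circ$. By Lemma 7, $Q_{K^\circ}$ is complete and contains $Q_{M^\circ}$. It is contained in $Q_{\mathit{st}}$ because $K$ has a run.

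(⇒) Let $P$ be a witness and $A=A_P$. By Lemma 6, $A\preceq M^\circ$ and $P$ is true in each $D_i(A)$. Hence $A$ has an edge leaving a start vertex. By completeness, $P$ is true in $D_i(\tau_i'A)$, so $A\to_i\tau_i'A$. In particular, $A$ is stable. If $A$ has a run, Lemma 9 gives $\Lambda(M)\ne\emptyset$.

Suppose $A$ has no run. A path of positive length from a start vertex has an image in $\tau_0'A$. This image does not finish in an end vertex, so it can be extended in $A$. Thus $A$ has paths of every length that begin in a start vertex.

Form the maps (2) with $i=0$, choosing all $h_t$ with images in $M^\circ$. As $A$ is finite, $\rho_s=\rho_{s+d}$ for some multiples $s\ge0$ and $d>0$ of $4$. Then $g_s=g_{s+d}$. Let $\pi$ be a path of length $\ell d$ from a start vertex. By Lemma 8, the paths $g_s\pi,\dots,g_{s+d-1}\pi$ contradict Lemma 11(2). ∎

*Proof of Theorem 13.* Add a unary relation $\mathit{Ans}$, and let

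$$\mathbf C_2=\mathbf C_1\cup\{\mathit{Compl}(\mathit{Ans}(W);\ \mathit{Start}(X),\mathit{Next}(X,Y))\}.$$

For a Boolean query $P$ over the original schema, let $P^*(W)$ be obtained by adding the atom $\mathit{Ans}(W)$, with $W$ fresh. Then $P^*$ is complete wrt $\mathbf C_2$ iff $P$ is complete wrt $\mathbf C_1$ and $P\sqsubseteq_{\mathbf F}Q_{\mathit{st}}$. Sufficiency is immediate. For necessity, add one $\mathit{Ans}$ fact to a legal instance in which $P$ is true.

Now let $Q=(Q_{M^\circ})^*$. A generalization of $Q$ maps into the body of $Q$ under each case, with its head term sent to $W$. By safety, that term is a variable occurring in an $\mathit{Ans}$ atom. Moreover, its $\mathit{Ans}$ atoms contain only variables and share none with its other atoms. So the generalizations of $Q$ are, up to equivalence, the queries $P^*$ with $Q_{M^\circ}\sqsubseteq_{\mathbf F}P$.

Hence $Q$ has a complete generalization iff a witness exists. By Lemmas 11 and 14, this holds iff the machine signals. ∎

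## 4 Query Specialization

We now show that for acyclic TCSs, specializations remain computable under all finite domain constraints. We then show that acyclicity cannot be dropped.

### 4.1 Acyclic Statements

**Theorem 15 (Computing MCSs).** *Let $\mathbf C$ be acyclic, $\mathbf F$ any set of finite domain constraints, and $Q$ a query.*

1. *Up to $\equiv_{\mathbf F}$, $Q$ has finitely many MCSs, and every CS is contained in one of them. They can be computed from $Q$, $\mathbf C$ and $\mathbf F$.*
2. *It is decidable, given $Q$, $\mathbf C$ and $\mathbf F$, whether $Q$ has a complete generalization.*

A complete query may need different supporting atoms in each of its cases, and the number of cases is unbounded. So we cannot simply count supporting atoms, as is done in [4]. Instead we apply the standard technique of unravelling, while keeping all constrained variables in place.

Let $\mathit{Con}$ be the set of constants in $Q$, $\mathbf C$ and $\mathbf F$. It suffices to consider queries over the relations of $\mathbf C$ and the constants in $\mathit{Con}$. Indeed, a complete query uses no other relations, and a generalization of $Q$ uses no other constants. In a CS, replacing the other constants by fresh variables only renames terms in the tests of Proposition 1, so it yields a CS that is at least as general.

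Let $s$ be the number of levels of $\mathbf C$ and $r$ the maximal arity. Let $m\geq1$ bound the number of atoms in $Q$ and in each condition.

Let $D$ be a set of atoms in which some terms, including all constants, are declared *fixed*. A *branch* of $D$ is a sequence

$$\beta=(E_0,\alpha_0,E_1,\dots,\alpha_{k-1},E_k),$$

where each $E_j$ is a nonempty subset of $D$ with at most $m$ atoms, $\alpha_j\in E_j$, and all atoms of $E_{j+1}$ have lower level than $\alpha_j$. In particular, $k<s$.

For each branch $\beta$, we define a renaming $\iota_\beta$ of the terms of its last set $E_k$. Fixed terms are unchanged. Terms that also occur in $\alpha_{k-1}$ are renamed as in the parent branch $(E_0,\dots,E_{k-1})$. All other terms receive fresh variables. The *unravelling* $\mathrm{Unr}(D)$ is the union of the sets $\iota_\beta E_k$ over all branches.

For a query $P(\bar u)\leftarrow B$, the fixed terms of $B$ are the constants, the head variables and the constrained variables. The query $\mathrm{Unr}(P)$ has head $\bar u$ and body $\mathrm{Unr}(B)$. Every atom of $B$ has a copy in $\mathrm{Unr}(B)$, and copies keep their fixed terms. So $\mathrm{Unr}(P)$ is safe and has the same cases as $P$. Undoing the renamings shows that $P\sqsubseteq\mathrm{Unr}(P)$.

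**Lemma 16 (Unravelling).** *If $P\sqsubseteq_{\mathbf F}Q$, then $\mathrm{Unr}(P)\sqsubseteq_{\mathbf F}Q$. If $P$ is complete, then so is $\mathrm{Unr}(P)$.*

*Proof.* Let $\gamma$ be a case of $P$. In $\gamma B$ and its subsets, we fix the constants and the terms of $\gamma\bar u$. We use three observations.

(a) *A homomorphism $h\colon D\to D'$ that sends fixed terms to fixed terms induces a homomorphism $\mathrm{Unr}(D)\to\mathrm{Unr}(D')$ that agrees with $h$ on fixed terms.*

Apply $h$ to branches componentwise, and send $\iota_\beta t$ to $\iota_{h\beta}(ht)$. Renamed terms are shared between branches only by being fixed or by being inherited through an atom $\alpha_{k-1}$. Both situations are preserved by $h$, so the map is well defined.

(b) *$\mathrm{Unr}(T_{\mathbf C}(D))\subseteq T_{\mathbf C}(\mathrm{Unr}(D))$.*

A branch $\beta$ of $T_{\mathbf C}(D)$ is also a branch of $D$, and we use the same renaming for both. Let $\alpha$ be an atom of its last set, guaranteed by a statement with instantiated condition $E\subseteq D$. If $E$ is empty, the statement also applies to $\iota_\beta\alpha$. Otherwise $\beta'=(\beta,\alpha,E)$ is a branch of $D$. The renamings $\iota_\beta$ and $\iota_{\beta'}$ fix constants and agree on the terms common to $\alpha$ and $E$. So the statement applies to $\iota_\beta\alpha$, with condition $\iota_{\beta'}E$.

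(c) *There is a homomorphism $\mathrm{Unr}(\gamma B)\to\gamma\,\mathrm{Unr}(B)$ that is the identity on fixed terms.*

Choose a preimage in $B$ for each atom of $\gamma B$. This lifts each branch $\beta$ of $\gamma B$ to a branch $\tilde\beta$ of $B$. An atom and its preimage have the same non-fixed terms in the same positions. So we can send $\iota_\beta t$ to $\iota_{\tilde\beta}t$ for each non-fixed $t$.

Suppose $P\sqsubseteq_{\mathbf F}Q$. Then $Q$ has a match in $\gamma B$ with answer $\gamma\bar u$. The match uses at most $m$ atoms, so it has a copy in $\mathrm{Unr}(\gamma B)$. By (c), $\gamma\bar u\in Q(\gamma\,\mathrm{Unr}(B))$.

Suppose $P$ is complete. Then some $h\colon B\to T_{\mathbf C}(\gamma B)$ maps $\bar u$ to $\gamma\bar u$. It maps constrained variables to constants, because its target is legal. By (a), (b) and (c), we obtain

$$\mathrm{Unr}(B)\ \to\ \mathrm{Unr}(T_{\mathbf C}(\gamma B))\ \subseteq\ T_{\mathbf C}(\mathrm{Unr}(\gamma B))\ \to\ T_{\mathbf C}(\gamma\,\mathrm{Unr}(B)),$$

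and the composition maps $\bar u$ to $\gamma\bar u$. Both claims now follow from Proposition 1. ∎

A query has *rank* at most $k$ if its body can be written with conjunction and existential quantification, with quantifiers nested at most $k$ deep. For given finite sets of relations and constants, a given head arity and a given rank, there are finitely many queries up to equivalence, and a list of representatives can be computed. This well-known fact follows by induction on the rank, deleting repeated conjuncts (see, e.g., [9]).

The unravelling may still have arbitrarily many constrained variables. The next lemma removes them.

**Lemma 17 (Bounded Rank).** *From $Q$, $\mathbf C$ and $\mathbf F$ one can compute a number $k$ such that, for every $P$ with the head arity of $Q$, the query $\mathrm{Unr}(P)$ is $\equiv_{\mathbf F}$-equivalent to a query of rank at most $k$.*

*Proof.* Quantify each non-fixed variable at the branch that introduces it. This shows that $\gamma\,\mathrm{Unr}(P)$ has rank at most $smr$ for every case $\gamma$. These queries therefore fall into at most $n$ equivalence classes, where $n$ is computable and independent of $P$. Choose a set $\Gamma$ of at most $n$ cases that represents all classes that occur.

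Let $P'$ result from $\mathrm{Unr}(P)$ by identifying any two constrained variables on which every $\gamma\in\Gamma$ agrees. Then $P'\sqsubseteq\mathrm{Unr}(P)$.

For $\gamma\in\Gamma$, the query $\gamma\,\mathrm{Unr}(P)$ is an instantiation of $P'$. By the choice of $\Gamma$, it follows that $\gamma\,\mathrm{Unr}(P)\sqsubseteq P'$ for every case $\gamma$. Hence $P'\equiv_{\mathbf F}\mathrm{Unr}(P)$.

Finally, $P'$ has at most $|\mathit{Con}|^n$ constrained variables. Quantifying these first gives rank at most $k=|\mathit{Con}|^n+smr$. ∎

*Proof of Theorem 15.* Compute a list of representatives of the queries of rank at most $k$. By Lemmas 16 and 17, every CS of $Q$ is contained in a CS on the list. So the MCSs are, up to equivalence, the maximal CSs on the list. They can be identified using Proposition 1.

Likewise, if $P$ is a complete generalization of $Q$, then so is $\mathrm{Unr}(P)$. Hence a complete generalization exists iff there is one on the list. ∎

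This proof also explains the asymmetry with Theorem 4. Unravelling makes a query more general, which improves a specialization but can spoil the minimality of a generalization.

### 4.2 Cyclic Statements

**Theorem 18 (MCSs under Cyclic Statements).** *Let $\mathbf F=\mathbf F_0$, and let the TCSs be part of the input. Deciding whether $P$ is an MCS of $Q$ is $\Pi^0_1$-complete, and deciding whether $Q$ has an MCS is $\Pi^0_1$-hard.*

*Proof.* Let $M$ be as in Lemma 11. Extend the schema of $\mathbf C_1$ by nullary relations $\mathit{Goal}$ and $\mathit{Flag}$ and a binary relation $\mathit{conn}$. Let $B_M$ be the body of $Q_{M^\circ}$ together with $\mathit{conn}(W,W)$, for a fresh $W$. Let $\mathbf C$ consist of $\mathbf C_1$ and

$$\begin{aligned}
&\mathit{Compl}(\mathit{Flag};\,B_M),\qquad \mathit{Compl}(\mathit{Goal};\,\mathit{Flag}),\qquad \mathit{Compl}(\mathit{Next}(X,Y);\,\mathit{Flag}),\\
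&\mathit{Compl}(\mathit{Goal};\,\mathit{Start}(X),\mathit{Next}(X,Y),\mathit{conn}(W,W')),\\
&\mathit{Compl}(\mathit{conn}(X,Y);\,\mathit{conn}(Y,Y')).
\end{aligned}$$

The last statement is the one used in [4] to show that MCSs need not exist. Define

$$Q()\leftarrow\mathit{Goal}\qquad\text{and}\qquad P_M()\leftarrow\mathit{Goal},\mathit{Flag},B_M.$$

Under each case, $T_{\mathbf C}$ keeps the whole body of $P_M$, so $P_M$ is a CS of $Q$. Every CS with the atom $\mathit{Flag}$ is contained in $P_M$, since only the condition $B_M$ guarantees that atom.

Next, let $\mathit{Cyc}_n$ be the Boolean query whose body is a directed $\mathit{conn}$-cycle of length $n$. Call a Boolean query $R$ over the original schema *admissible* if it is complete wrt $\mathbf C_1$ and $R\sqsubseteq_{\mathbf F}Q_{\mathit{st}}$. For admissible $R$ and any $n\ge1$, the query $\mathit{Goal}\wedge R\wedge\mathit{Cyc}_n$ is a CS of $Q$.

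Now let $P$ be a CS without $\mathit{Flag}$, with body $B$. For each case $\gamma$, the sequence $T_{\mathbf C}^k(\gamma B)$ stabilizes at a fixed point in which $P$ is true. This fixed point contains $\mathit{Goal}$ but not $\mathit{Flag}$. So it satisfies $Q_{\mathit{st}}$, it contains a $\mathit{conn}$ atom, and each of its $\mathit{conn}$ atoms has a successor. It therefore contains a $\mathit{conn}$-cycle of length at most $|B|$. With $n=|B|!$, we conclude that

$$P\sqsubseteq_{\mathbf F}Q_{\mathit{st}}\qquad\text{and}\qquad P\sqsubseteq_{\mathbf F}\mathit{Cyc}_n.$$

Let $P^-$ consist of the atoms of $P$ over the original schema. Suppose $P^-$ is true in a legal instance $D$ over that schema. Adding $\mathit{Goal}$ and suitable $\mathit{conn}$ facts makes $P$ true, and does not change which facts of $D$ are guaranteed. Hence $Q_{\mathit{st}}$ is true in $D$, and $P^-$ is true in $T_{\mathbf C_1}(D)$. Thus $P^-$ is admissible.

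It follows that $P$ is contained in the CS $\mathit{Goal}\wedge P^-\wedge\mathit{Cyc}_{2n}$. The containment is strict, because a directed cycle of length $n$ has no homomorphism to one of length $2n$. So no CS without $\mathit{Flag}$ is maximal.

Consequently, $Q$ has an MCS iff $P_M$ is an MCS. This holds iff $P_M$ is not contained in any CS without $\mathit{Flag}$, since such a containment is necessarily strict.

If $P_M\sqsubseteq_{\mathbf F}P$ for such a CS, then $P^-$ is a witness. Conversely, if $R$ is a witness, then $P_M$ is contained in the CS $\mathit{Goal}\wedge R\wedge\mathit{Cyc}_1$. By Lemmas 11 and 14, $P_M$ is an MCS iff the machine never signals. ∎

## 5 Conclusion

Finite domain constraints add only a finite case distinction to completeness checking. For approximation their effect is much larger. With one Boolean attribute and fixed acyclic statements, the best conjunctive generalization may not exist, its existence is $\Sigma^0_2$-complete, and it cannot be computed when it does exist.

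A system that supports such constraints still has two exact options. It can generalize by unions of CQs, and for acyclic statements it can compute all maximal complete specializations.

Our procedure for acyclic statements is non-elementary, and we have not determined the complexity of the problems it solves. For cyclic statements, the existence of an MCS is $\Pi^0_1$-hard and in $\Sigma^0_2$, and its exact degree remains open. Keys and foreign keys, the other constraints named in [4], are not treated here.
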